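\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}
\title{A short proof of $L_p$ and almost sure convergence of a heavy tail index estimator under random censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short elementary proof of a theorem of Zhang, Liu, Pan and Politis: under random censoring, their truncated tail index estimator has error $O(1/\log^\kappa n)$ in every $L_p$ norm and converges almost surely. We compare the estimator with a ratio of two expectations. One hazard rate identity controls this ratio, and one inequality, valid for every sample, controls the difference. The same argument gives the rate almost surely and shows that it can be attained.
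\end{abstract}

\section{Introduction and assumptions}
\subsection{Introduction}

The tail index measures how slowly a heavy tail decays. Its classical estimator, due to Hill \cite{Hill}, averages logarithmic excesses over a high threshold. Grama and Spokoiny \cite{GS} studied this type of estimator by likelihood methods.

For right censored data, Beirlant et al.\ \cite{BGDF} and Einmahl et al.\ \cite{EFG} divide Hill's estimator by the proportion of uncensored exceedances. Grama, Tricot and Petiot \cite{GTP} and Grama and Jaun\^atre \cite{GJ} fit a parametric tail above a threshold and obtain rates in probability. Recent limit theorems for other censored estimators are in \cite{BR} and \cite{NGM}.

Moment bounds need extra care, because the random denominator may be very small. Vasiliev \cite{V} developed a truncation method for such ratios, and Politis et al.\ \cite{PVV} applied it to heavy tails. Zhang, Liu, Pan and Politis \cite{ZLPP} then proved $L_p$ and almost sure convergence of a truncated estimator under censoring. Theirs is the only proof of these results that we know. It treats the numerator $\widehat\zeta$ and the denominator $\widehat\rho$, each itself a truncated ratio, in two $L_p$ theorems and two almost sure theorems. The bias of $\widehat\zeta$ is bounded by cutting an integral into infinitely many pieces, with separate cases for $\kappa<1$, $\kappa=1$ and $\kappa>1$. The two $L_p$ bounds are then joined by Theorem 1 of \cite{V}.

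Our proof needs none of these steps, because it never estimates $\widehat\zeta$ or $\widehat\rho$. Their common denominator cancels and leaves a ratio of two sample means. The ratio of the corresponding expectations is the reciprocal of a weighted average of a hazard rate, so its error is read directly from the assumptions (lemma \ref{Means}). A deterministic inequality removes both truncations at once (lemma \ref{Pointwise}) and serves for both modes of convergence. The only probabilistic estimate left is for an even moment of a sample mean (lemma \ref{Moment}).

Several ingredients are known. The cancelled ratio is the Pareto quasi-likelihood estimator, see \cite{BGDF} and \cite[(2.7)]{GJ}, and \cite{GJ} also measures the bias through the hazard rate. The identity in lemma \ref{Means} is the occurrence/exposure relation of survival analysis. Centering a ratio at the ratio of expectations is standard, see Doukhan and Lang \cite{DL}. Splitting according to whether truncation occurs, and passing from high moments to almost sure convergence, both appear in \cite{ZLPP}. What we add is the reduction of the theorems to lemmas \ref{Means} and \ref{Pointwise}.

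Section \ref{Basic} states the results. Sections \ref{Lp} and \ref{As} contain the complete proofs of $L_p$ and almost sure convergence. Section \ref{Examples}, which those proofs do not use, shows that the rate is attained, and section \ref{Conclusion} concludes.

\subsection{Basic assumptions and main results}\label{Basic}

We observe $Z_i=\min(X_i,Y_i)$ and $\delta_i=\one_{X_i\leq Y_i}$ for $i=1,\dots,n$, where $X_i$ are the data and $Y_i$ the censoring times. For $K=X,Y,Z$ put $P_K(x)=\Prob(K_1>x)$. The assumptions and the estimator are those of \cite{ZLPP}.

\medskip
\noindent Assumption A1: $(X_i)$ and $(Y_i)$ are independent i.i.d.\ sequences. For $K=X,Y$ we have $P_K(x)=L_K(x)x^{-\alpha_K}$, with $L_K$ slowly varying and $\alpha_K=1/\gamma_K>0$.

\medskip
\noindent Assumption A2: $L_X$ and $L_Y$ are differentiable, at least for large $x$, and for some $\kappa>0$,
\[
\frac{xL_K'(x)}{L_K(x)}=O\left(\frac{1}{\log^\kappa x}\right)\quad\text{as }x\to\infty,\qquad K=X,Y.
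\]

\noindent Assumption A3: $\min(\gamma_X,\gamma_Y)\geq 2\gamma_0$ for a known $\gamma_0>0$.

\medskip
By independence $P_Z=P_XP_Y$. We set $\alpha_Z=\alpha_X+\alpha_Y$, so A3 gives $\alpha_Z\leq 1/\gamma_0$. Table \ref{Notation} collects the remaining notation.

\begin{table}[ht]
\centering
\caption{Notation used in the proofs}\label{Notation}
\begin{tabular}{l l}
\hline\hline
Notation & Meaning\\
\hline
$\log^+x$ & $\log\max(x,1)$\\
$\|W\|_r$ & $(\E|W|^r)^{1/r}$\\
$h_K(x)$ & $-xP_K'(x)/P_K(x)$, the hazard rate on the logarithmic scale\\
$p,\ q,\ u$ & Expectations of the sample means $\widehat p,\ \widehat q,\ \widehat u$\\
$\theta$ & $u/q$\\
$D$ & $|\widehat p-p|+|\widehat q-q|+|\widehat u-u|$\\
\hline\hline
\end{tabular}
\end{table}

\begin{definition}[Threshold and sample means]
Fix $\beta$ and $c$ with $0<\beta/\gamma_0<c<1/2$. For $n\geq16$ let
\[
t=n^\beta,\qquad s=n^{-c},\qquad H_n=\frac1{\log\log n}\in(0,1],
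\]
\[
\widehat p=\frac1n\sum_{i=1}^n\one_{Z_i\geq t},\qquad
\widehat q=\frac1n\sum_{i=1}^n\delta_i\one_{Z_i\geq t},\qquad
\widehat u=\frac1n\sum_{i=1}^n\log^+\frac{Z_i}{t}.
\]
\end{definition}

\begin{definition}[Estimator for tail index $\gamma_X$]
Let
\[
\widehat\rho=\frac{\widehat q}{\widehat p}\,\one_{\widehat p\geq s},\qquad
\widehat\zeta=\frac{\widehat u}{\widehat p}\,\one_{\widehat p\geq s},\qquad
\widehat\gamma=\frac{\widehat\zeta}{\widehat\rho}\,\one_{\widehat\rho\geq H_n},
\]
where each expression is $0$ when its indicator is $0$.
\end{definition}

\begin{theorem}\label{Theorem_Lp}
Under A1--A3, for every $m\geq4$,
\[
\|\widehat\gamma-\gamma_X\|_{m/2}=O\left(\frac1{\log^\kappa n}\right).
\]
\end{theorem}

\begin{theorem}\label{Theorem_As}
Under A1--A3, with probability one $\widehat\gamma-\gamma_X=O(1/\log^\kappa n)$. In particular $\widehat\gamma\to_{a.s.}\gamma_X$.
\end{theorem}

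These are Theorems 1 and 2 of \cite{ZLPP}, where the second is stated without a rate.

\section{$L_p$ convergence of the truncated estimator}\label{Lp}

We begin by rewriting A2. For $K=X,Y$ we have $h_K=\alpha_K-xL_K'/L_K$, and $h_Z=h_X+h_Y$. Hence
\begin{equation}\label{Hazard}
h_K(x)=\alpha_K+O(1/\log^\kappa x),\qquad K=X,Y,Z.
\end{equation}
In particular $P_K'$ is bounded on some half line $[x_0,\infty)$. There $P_K$ is Lipschitz, and $K_1$ has density $h_K(x)P_K(x)/x$. Also, l'H\^opital's rule applied to $\log P_Z(x)/\log x$ gives
\begin{equation}\label{Tail}
P_Z(x)=x^{-\alpha_Z+o(1)}.
\end{equation}

The first lemma deals with the expectations.

\begin{lemma}\label{Means}
Under A1 and A2, as $t\to\infty$,
\[
\theta=\frac uq=\gamma_X+O\left(\frac1{\log^\kappa t}\right),\qquad \frac qp\to\frac{\alpha_X}{\alpha_Z}>0.
\]
\end{lemma}

\begin{proof}
We have $\log^+(Z_1/t)=\int_t^\infty\one_{Z_1>x}\,dx/x$, $q=\Prob(t\leq X_1\leq Y_1)$ and $p=\Prob(Z_1\geq t)$. For large $t$, Fubini's theorem and the densities above give
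\begin{equation}\label{Identity}
(u,\ q,\ p)=\int_t^\infty\bigl(1,\ h_X(x),\ h_Z(x)\bigr)\,\frac{P_Z(x)}{x}\,dx,
\end{equation}
and $0<u<\infty$ by \eqref{Tail}. So $q/u$ and $p/u$ are weighted averages of $h_X$ and $h_Z$ over $[t,\infty)$. By \eqref{Hazard} they equal $\alpha_X+O(1/\log^\kappa t)$ and $\alpha_Z+O(1/\log^\kappa t)$. Both claims follow.
\end{proof}

The second lemma is deterministic and deals with the truncations.

\begin{lemma}\label{Pointwise}
If $q\geq 2s+H_np$, then for every sample
\[
|\widehat\gamma-\theta|\leq\frac{1+\theta}{sH_n}\,D.
\]
\end{lemma}

\begin{proof}
Suppose $\widehat p\geq s$ and $\widehat q\geq H_n\widehat p$. Then $\widehat\gamma=\widehat u/\widehat q$ and $\widehat q\geq sH_n$. Since $u=\theta q$,
\[
|\widehat\gamma-\theta|=\frac{|(\widehat u-u)-\theta(\widehat q-q)|}{\widehat q}\leq\frac{1+\theta}{sH_n}\,D.
\]
Otherwise $\widehat\gamma=0$, and either $\widehat q\leq\widehat p<s$ or $\widehat q<H_n\widehat p$. Either way $\widehat q-H_n\widehat p<s$. As $H_n\leq1$,
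\[
D\geq(q-H_np)-(\widehat q-H_n\widehat p)\geq s\geq sH_n,
\]
so $|\widehat\gamma-\theta|=\theta\leq\theta D/(sH_n)$.
\end{proof}

The third lemma is the textbook bound of Marcinkiewicz--Zygmund type for even moments. We include its usual counting proof.

\begin{lemma}\label{Moment}
Let $k\geq1$ be an integer and $W_1,\dots,W_n$ be i.i.d.\ with $\|W_1\|_{2k}<\infty$. Then
\[
\Bigl\|\frac1n\sum_{i=1}^nW_i-\E W_1\Bigr\|_{2k}\leq\frac{2k\|W_1\|_{2k}}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Put $V_i=W_i-\E W_i$ and expand $\E(\sum_iV_i)^{2k}$. A term $\E V_{i_1}\cdots V_{i_{2k}}$ vanishes if some index occurs exactly once. The other terms use at most $k$ distinct indices, so there are at most $n^kk^{2k}$ of them. By H\"older's inequality each is at most $\|V_1\|_{2k}^{2k}\leq(2\|W_1\|_{2k})^{2k}$. Take the $2k$th root and divide by $n$.
\end{proof}

\begin{proof}[Proof for theorem \ref{Theorem_Lp}]
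By \eqref{Tail}, $p=n^{-\beta\alpha_Z+o(1)}$. Since $\beta\alpha_Z\leq\beta/\gamma_0<c$, we get $s/p\to0$. Also $H_n\to0$, while $q/p$ has a positive limit by lemma \ref{Means}. Thus $q\geq2s+H_np$ for large $n$. Lemmas \ref{Means} and \ref{Pointwise} now give a nonrandom constant $C$ such that, for all large $n$ and every sample,
\begin{equation}\label{Key}
|\theta-\gamma_X|\leq\frac{C}{\log^\kappa n},\qquad
|\widehat\gamma-\theta|\leq C\,n^c(\log\log n)\,D.
\end{equation}
Because $t\geq1$, the $i$th summand of each of $\widehat p,\widehat q,\widehat u$ lies between $0$ and $1+\log^+Z_i$. This bound does not depend on $n$, and all its moments are finite by \eqref{Tail}. So lemma \ref{Moment} gives
\begin{equation}\label{Dbound}
\|D\|_{2k}=O(n^{-1/2})\qquad\text{for every integer }k\geq1.
\end{equation}
Choose $2k\geq m/2$. Since $c<1/2$,
\[
\|\widehat\gamma-\gamma_X\|_{m/2}\leq\frac{C}{\log^\kappa n}+O\bigl(n^{c-1/2}\log\log n\bigr)=O\left(\frac1{\log^\kappa n}\right).\qedhere
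\]
\end{proof}

\section{Almost sure convergence of the truncated estimator}\label{As}

No further estimate is required.

\begin{proof}[Proof for theorem \ref{Theorem_As}]
Fix $d\in(c,1/2)$ and an integer $k$ with $k(1-2d)>1$. By \eqref{Dbound}, $\E(n^dD)^{2k}=O(n^{-k(1-2d)})$ is summable in $n$. Hence $\sum_n(n^dD)^{2k}$ is finite almost surely, and so $n^dD\to_{a.s.}0$. By \eqref{Key}, with probability one,
\[
|\widehat\gamma-\gamma_X|\leq\frac C{\log^\kappa n}+o\bigl(n^{c-d}\log\log n\bigr)=O\left(\frac1{\log^\kappa n}\right).\qedhere
\]
\end{proof}

Assumption A3 served only to show $s/p\to0$. When A3 is not available, \cite{ZLPP} takes $t=\log^\beta n$ with $\beta>0$ and $0<c<1/2$. Then $s/p\to0$ follows from \eqref{Tail} alone, and the same proofs give both theorems with rate $1/(\log\log n)^\kappa$.

\section{Examples attaining the rate}\label{Examples}

The proofs show that $\widehat\gamma-\theta$ decays like a power of $n$. The logarithmic rate therefore comes only from the nonrandom term $\theta-\gamma_X$, which \eqref{Identity} lets us evaluate.

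\begin{theorem}\label{Theorem_Exact}
Assume A1--A3 and put $\epsilon(x)=xL_X'(x)/L_X(x)$. If $\epsilon(x)\log^\kappa x\to b$, then
\[
(\widehat\gamma-\gamma_X)\log^\kappa n\to\frac{b\gamma_X^2}{\beta^\kappa}
\]
almost surely and in $L_r$ for every $1\leq r<\infty$.
\end{theorem}

\begin{proof}
By \eqref{Identity}, $\alpha_X-1/\theta$ is the average of $\epsilon=\alpha_X-h_X$ under the probability density $P_Z(x)/(ux)$ on $[t,\infty)$. For large $x$ we have $h_Z(x)\geq\alpha_Z/2$, and hence $P_Z(\lambda x)\leq\lambda^{-\alpha_Z/2}P_Z(x)$ for all $\lambda\geq1$. Taking $\lambda=\log t$ and changing variables, we see that $[t\log t,\infty)$ has weight at most $(\log t)^{-\alpha_Z/2}\to0$.

The function $\epsilon(x)\log^\kappa t$ is bounded uniformly for large $t$ and $x\geq t$, and it tends to $b$ uniformly for $x\in[t,t\log t]$. Therefore
\[
(\theta-\gamma_X)\log^\kappa t=\theta\gamma_X(\alpha_X-1/\theta)\log^\kappa t\to b\gamma_X^2.
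\]
Finally $\log t=\beta\log n$, and sections \ref{Lp} and \ref{As} show that $(\widehat\gamma-\theta)\log^\kappa n\to0$ in both senses.
\end{proof}

For any $\kappa>0$, the tail function
\[
P_X(x)=x^{-\alpha_X}\exp\left(-\int_1^x\frac{dy}{y(1+\log y)^\kappa}\right),\qquad x\geq1,
\]
has $\epsilon(x)=-(1+\log x)^{-\kappa}$, so $b=-1$. With Pareto censoring times and $\gamma_0$ small enough, A1--A3 hold. For this estimator, then, $O$ cannot be replaced by $o$ in theorem \ref{Theorem_Lp} or theorem \ref{Theorem_As}.

\section{Conclusion}\label{Conclusion}

We have derived the $L_p$ and almost sure convergence theorems of \cite{ZLPP}, with the same estimator, assumptions and range of parameters, from the identity \eqref{Identity}, the inequality of lemma \ref{Pointwise} and an even moment bound. The argument also supplies an almost sure rate and shows that the rate $1/\log^\kappa n$ is attained.

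\begin{thebibliography}{99}

\bibitem{Hill} B. M. Hill. A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.}, 3(5):1163--1174, 1975.

\bibitem{GS} I. Grama and V. Spokoiny. Statistics of extremes by oracle estimation. \emph{Ann. Statist.}, 36(4):1619--1648, 2008.

\bibitem{BGDF} J. Beirlant, A. Guillou, G. Dierckx and A. Fils-Villetard. Estimation of the extreme value index and extreme quantiles under random censoring. \emph{Extremes}, 10:151--174, 2007.

\bibitem{EFG} J. H. J. Einmahl, A. Fils-Villetard and A. Guillou. Statistics of extremes under random censoring. \emph{Bernoulli}, 14(1):207--227, 2008.

\bibitem{GTP} I. Grama, J.-M. Tricot and J.-F. Petiot. Estimation of the extreme survival probabilities from censored data. \emph{Bul. Acad. \c{S}tiin\c{t}e Repub. Mold. Mat.}, no.~1:33--62, 2014.

\bibitem{GJ} I. Grama and K. Jaun\^atre. Estimation of extreme survival probabilities with Cox model. arXiv:1805.01638, 2018.

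\bibitem{BR} M. Bladt and I. Rodionov. Censored extreme value estimation. arXiv:2312.10499, 2023.

\bibitem{NGM} A. Necir, N. E. Guesmia and D. Meraghni. Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650, 2026.

\bibitem{V} V. A. Vasiliev. A truncated estimation method with guaranteed accuracy. \emph{Ann. Inst. Statist. Math.}, 66(1):141--163, 2014.

\bibitem{PVV} D. N. Politis, V. A. Vasiliev and S. E. Vorobeychikov. Truncated estimation of ratio statistics with application to heavy tail distributions. \emph{Math. Methods Statist.}, 27(3):226--243, 2018.

\bibitem{ZLPP} Y. Zhang, J. Liu, Z. Pan and D. N. Politis. $L_p$ and almost sure convergence of estimation on heavy tail index under random censoring. arXiv:1808.08320, 2018.

\bibitem{DL} P. Doukhan and G. Lang. Evaluation for moments of a ratio with application to regression estimation. arXiv:0805.0228, 2008.

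\end{thebibliography}
\end{document}
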